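# On the Cost of Varying Concepts in Description Logics of Typicality

Claude

*Autonomous unpublished manuscript*

## Abstract

Giordano, Gliozzi, Olivetti and Pozzato obtained an ExpTime rational closure for ALC with typicality by minimizing the ranks of domain elements while all extensions stay fixed. They left open what happens when the extensions of concepts may vary. We answer this question for instance checking, with the typicality operator on the left of inclusions and with minimization over a fixed domain.

If every consistent type must be realized by an unnamed element, we get rational closure back. Without this requirement, defaults also reach unnamed elements, and the complexity depends on the treatment of roles. Entailment is P^NExp-complete if role edges may change freely, and coNExp^NP-complete if they may only be added. It is Π¹₁-complete if they may only be deleted, and equivalent to second-order validity if they are fixed. On finite models the last two problems are Π⁰₁-complete.

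The lower bounds extend to every intermediate semantics. Hence entailment is P^NExp-hard however roles are treated, and it is undecidable, already in EL⊥, whenever edges cannot be added.

## 1 Introduction

Nonmonotonic Description Logics (DLs) describe what normally holds of the members of a class. One writes T(Bird) ⊑ Fly to say that typical birds fly, and one expects to conclude that Tweety flies unless she is known to be exceptional.

Giordano, Gliozzi, Olivetti and Pozzato [8, 10] obtain such conclusions by giving each domain element a rank and preferring models with lower ranks. On canonical models, which realize every consistent combination of concepts, this yields a DL version of Lehmann and Magidor's rational closure [14]. Instance checking remains in ExpTime, which is a major advantage over circumscription [4].

Their minimization keeps concepts and roles fixed, and this limits what it can infer. If Ann has a pet bird whose name is not given, rational closure does not conclude that she has a pet that flies. A flightless pet cannot be made more typical without changing the extension of Fly. The first problem left for future work in [8] is to let the extensions of concepts vary. Can this be done while keeping the complexity of rational closure?

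In this paper we show that it cannot, unless ExpTime = NExpTime, for any semantics that meets two conditions.

1. It discards a model whose ranks can be lowered merely by changing the extensions of concept names.
2. It keeps a model whose ranks cannot be lowered by any change on the same domain, provided that its named individuals have optimal ranks.

Every such semantics is P^NExp-hard. One T-inclusion and one assertion suffice.

We then determine the exact complexity for the four basic ways of treating role edges: changing them freely, only adding them, only deleting them, and fixing them. The first two are decidable. Every treatment that never adds edges is undecidable, on finite models too. With fixed roles, a single EL⊥ TBox and a single negated atomic query are as hard as full second-order logic, with only the ABox as input.

Canonical models escape these bounds because they violate the first condition. We show that, when their witnesses are unnamed, varying the concepts yields no new assertions at all.

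## 2 The Operator T and Semantics with Varying Concepts

Concepts are ALC concepts, and ∀r.C abbreviates ¬∃r.¬C. The fragment EL uses only concept names, ⊤, ⊓ and ∃. The fragment EL⊥ also allows ⊥.

**Definition 2.1 (Knowledge base and query).** A knowledge base K consists of a finite TBox of inclusions C ⊑ D and T(C) ⊑ D, and a finite ABox of assertions C(a) and r(a,b). A query F is an assertion C(a), where a occurs in the ABox. The concepts C and D do not contain T. We call C the *antecedent* of T(C) ⊑ D.

**Definition 2.2 (Model).** An interpretation M = ⟨Δ, k, I⟩ consists of an ALC interpretation ⟨Δ, I⟩ of the symbols of K and F, with unique names, and a rank function k: Δ → ℕ. The extension of T(C) is the set of elements of C of least rank. M is a *model* of K if it satisfies all inclusions and assertions of K. Its *assignment* is the tuple of ranks of the named individuals. Assignments are ordered componentwise.

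Thus T(C) ⊑ D holds iff every element of C ⊓ ¬D has a larger rank than some element of C. In [8], ranks are heights in a modular order. This makes no difference for minimal models, since gaps between ranks can be closed.

**Definition 2.3 (Comparison).** Let M and M′ have the same domain and interpret individuals in the same way. We write M′ <_free M if k′ ≤ k pointwise and k′ ≠ k. If this holds, we also write

- M′ <_add M if r^I′ ⊇ r^I for every role r;
- M′ <_del M if r^I′ ⊆ r^I for every role r;
- M′ <_fix M if r^I′ = r^I for every role r.

A *comparison* is any relation ≺ that contains <_fix and is contained in <_free.

Concept names are unconstrained in all four cases. The fixed-interpretation semantics FIMS of [8] requires I′ = I instead. As in [8], we minimize first over the whole domain and then over the ABox.

**Definition 2.4 (Entailment).** A model M of K is *≺-minimal* if no model M′ of K satisfies M′ ≺ M. It is *≺-preferred* if, in addition, no ≺-minimal model of K, on any domain, has a strictly smaller assignment. We write K ⊨_≺ F if F holds in all ≺-preferred models. The relation ⊨_≺^fin is defined in the same way using finite models only.

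Let n be the number of T-inclusions of K. Let 𝒮 consist of the T-free subconcepts of K and F and their negations. The *type* of an element is the set of concepts in 𝒮 that it satisfies.

The *filtration* of a model identifies unnamed elements that have the same type and rank. It links two classes by r if some of their members are linked by r. By the usual induction it preserves types. It is therefore a model of K with the same assignment and the same truth value for F.

Call a model *optimal* if no model of K has a strictly smaller assignment.

**Lemma 2.5.** Let ≺ be a comparison.

(a) All ranks in a ≺-minimal model are at most n.

(b) For every model of K there is a free-minimal model of K, of at most exponential size, whose assignment is smaller or equal.

(c) A model is ≺-preferred iff it is ≺-minimal and optimal. The same holds in the finite semantics.

**Proof.** Given a model, consider the least ranks of the nonempty antecedents. Let k′(x) be the number of distinct such values that are below k(x). Then k′ ≤ k and k′ ≤ n.

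Suppose that T(C) ⊑ D is in K, that x is in C ⊓ ¬D, and that y has least rank in C. Then k(y) < k(x), so k′(y) < k′(x). Hence replacing k by k′ gives a model of K. This proves (a).

For (b), replace k by k′ and take the filtration, which has at most (n+1)·2^|𝒮| unnamed elements. Then descend along <_free as long as possible. The sum of the ranks decreases at each step, so the descent stops.

Every free-minimal model is ≺-minimal. Therefore (b) implies (c). ∎

By (b), the optimal assignments form a computable finite set. By (c), we have ⊨_fix ⊆ ⊨_≺ ⊆ ⊨_free for every comparison ≺, and likewise on finite models. Also ⊨_≺ ⊆ ⊨_≺^fin.

**Theorem 2.6 (Complexity of varying concepts).** Deciding K ⊨_μ F has the following complexity.

| μ | arbitrary models | finite models |
|---|---|---|
| free | P^NExp-complete | same relation |
| add | coNExp^NP-complete | same relation |
| del | Π¹₁-complete | Π⁰₁-complete |
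| fix | many-one equivalent to second-order validity | Π⁰₁-complete |

In each column, the lower bound for μ holds for every relation between the fix-entailment and the μ-entailment of that column.

The theorem is proved in Sections 4 and 5. Together with Lemma 2.5(c), it has the following consequence.

**Corollary 2.7.** For every comparison ≺, both ⊨_≺ and ⊨_≺^fin are P^NExp-hard. Hence they are not in ExpTime unless ExpTime = NExpTime. If ≺ is contained in <_del, both are undecidable.

## 3 Rational Closure and Canonical Models

A type is *consistent* if it is realized in some model of K. A model is *canonical* if it realizes every consistent type, and *witnessed* if it realizes each of them by an unnamed element.

Write K ⊨_rc F if F holds in all finite canonical FIMS-minimal models whose assignment is minimal among such models. This is the semantic form of the rational closure of the ABox [8, 10].

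**Proposition 3.1.**

(a) K ⊨_rc F iff F holds in all optimal models. In particular, ⊨_rc ⊆ ⊨_fix.

(b) If all models in Definition 2.4 are required to be witnessed, every comparison yields ⊨_rc.

**Proof.** For a consistent type t, let ρ(t) be the least rank that an element of type t has in any model of K.

Let M be optimal. For each t, add to M a disjoint unnamed copy of a model that realizes t at rank ρ(t). The union is a model of K, because an element violating a default keeps its witness of lower rank.

Now merge all unnamed elements of type t into one element of rank ρ(t), with edges as in a filtration. Types are preserved, and each class has the least rank of its members. So the result M* is a finite witnessed model of K. It agrees with M on the assignment and on F.

Consider any witnessed model on the domain of M*, with the same named elements. Its unnamed elements realize each consistent type exactly once, so their ranks sum to at least Σ_t ρ(t). Its assignment cannot be strictly smaller than that of M*. Hence M* is free-minimal among witnessed models, and in particular it is FIMS-minimal.

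Thus, in both (a) and (b), every optimal assignment occurs in a minimal model of the required kind. It follows that all the selected models are optimal, and that M* is selected for every optimal M. Both claims follow. ∎

**Example 3.2.** Let K consist of T(Bird) ⊑ Fly and (∃pet.Bird)(ann). An optimal model may give Ann a flightless pet of rank 1 and contain another bird, which flies, at rank 0. So (∃pet.Fly)(ann) is not in the rational closure.

In any model we can put every element into Fly and lower all ranks to 0. All ranks in a fix-minimal model are therefore 0, and all its birds fly. Hence every comparison yields (∃pet.Fly)(ann).

**Example 3.3.** Let K consist of T(⊤) ⊑ ¬Penguin, (∃pet.(Penguin ⊓ Black))(ann) and (∃pet.Penguin)(bob). An add-minimal model has only one penguin, since Bob can be linked to Ann's. So ⊨_add and ⊨_free yield (∃pet.Black)(bob). The relations ⊨_del and ⊨_fix do not. One might therefore prefer not to add edges, but Corollary 2.7 shows that this choice costs decidability.

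## 4 Reasoning When Edges May Be Added

**Theorem 4.1 (Upper bounds).** The relations ⊨_add and ⊨_free coincide with their finite versions. The first is in coNExp^NP and the second is in P^NExp.

**Proof.** Let μ be add or free, let M be μ-minimal, and let π map M onto its filtration M₀. We claim that M₀ is μ-minimal.

Suppose that M₀′ <_μ M₀ is a model of K. Define M′ on the domain of M by pulling back the concept names, roles and ranks of M₀′ along π. In particular, r(x,y) holds in M′ iff r(πx,πy) holds in M₀′. Since π is onto, x and πx satisfy the same concepts. Hence M′ is a model of K and M′ <_free M.

If μ = add, each edge of M maps to an edge of M₀, which is also an edge of M₀′. So M′ <_add M. In both cases we contradict the minimality of M.

By Lemma 2.5, a query that is not entailed therefore fails in a preferred model of exponential size. We can guess this model and use an NP oracle, on queries of exponential length, to check minimality and optimality. This gives the bound coNExp^NP.

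For μ = free, define the *profile* of a model as its assignment together with the numbers m₀, …, mₙ of unnamed elements of each rank. In binary, the profiles we need have polynomial size. Unnamed elements can be permuted. So a finite model fails to be free-minimal iff some model of the same size has a different profile, with a smaller or equal assignment and with

Σ_{j≥i} m′_j ≤ Σ_{j≥i} m_j for all i.

We guess a profile and ask three NExpTime questions:

- Does a model with this profile falsify F?
- Does some model have a better profile in the above sense?
- Does some model have a strictly smaller assignment?

The query is not entailed iff, for some profile, the answers are yes, no, no. Non-entailment is thus in NP^NExp, which equals P^NExp [12]. ∎

For the lower bounds we use *oracle formulas*. These are propositional formulas φ over variables ȳ = y₁…y_p and z̄ = z₁…z_ℓ, and atoms g(ū_i) and h(ū_i) for 1 ≤ i ≤ m. Each ū_i is a list of q distinct variables from z̄, and g and h range over functions {0,1}^q → {0,1}. We need two forms of the Cook–Levin theorem for exponential time.

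- **(F1)** [1] Let L be in NExpTime and let p be polynomial in |w|. From w one can compute in polynomial time a formula φ without h such that, for all y ∈ {0,1}^p, (w,y) ∈ L iff ∃g∀z̄ φ. We call such a y a *solution* of φ.
- **(F2)** [15] For formulas without ȳ, deciding ∀h∃g∀z̄ φ is coNExp^NP-complete.

We read bit strings, and lists of concept names, as binary numbers with the most significant bit first.

**Lemma 4.2.** Given a formula φ without h that has a solution, it is P^NExp-hard to decide whether its least solution is odd.

**Proof.** We follow Krentel [13]. Take a polynomial-time machine that asks exactly p−1 questions to a NExpTime oracle. Given y, run the machine on w and answer the i-th question with yes iff y_i = 0. Let (w,y) ∈ L if all positive answers are correct and y_p is the output. Then L is in NExpTime.

The true run gives a solution. Any other solution first differs from it by answering no where the true answer is yes, and is therefore larger. Now apply (F1). ∎

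Both reductions use the following concepts. We write ∀rⁱ for i nested restrictions, and Copy_r(X̄) for Copy_r(X̄, X̄).

> Copy_r(X̄, X̄′) = ⊓_j ((X_j → ∀r.X′_j) ⊓ (¬X_j → ∀r.¬X′_j))
>
> Tree_r(X̄; Ȳ) = ⊓_{0≤i<|X̄|} ∀rⁱ.(∃r.X_{i+1} ⊓ ∃r.¬X_{i+1} ⊓ Copy_r(X₁…X_i Ȳ))

If x satisfies Tree_r(X̄; Ȳ), the elements reached from x in exactly |X̄| r-steps take every value of X̄. They all agree with x on Ȳ.

Let Ȳ and Z̄ be concept names for ȳ and z̄, and let Z̄_i be the list corresponding to ū_i. Let Ū and R̄ be lists of q further names. Put

> Base = Tree_s(Z̄; Ȳ R̄) ⊓ ∀s^ℓ. ⊓_i (∃r_i.⊤ ⊓ Copy_{r_i}(Z̄_i, Ū) ⊓ Copy_{r_i}(R̄)).

Suppose that a satisfies Base. A *cell* is an element reached from a by ℓ s-steps followed by one r_i-step. Its *address* is its value of Ū. Every address occurs.

We write ∀cell.C for ∀s^ℓ.⊓_i ∀r_i.C, and ∃cell.C for its dual. Let φ* arise from φ by replacing ȳ, z̄, g(ū_i) and h(ū_i) with Ȳ, Z̄, ∃r_i.G and ∃r_i.H. For A ∈ {G, H}, put

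> Good = ∀s^ℓ.φ*,
>
> Clash_A = ∃cell.((Ū = R̄) ⊓ A) ⊓ ∃cell.((Ū = R̄) ⊓ ¬A).

Comparisons of numbers stand for the obvious Boolean concepts. Call A *coherent* if cells with the same address agree on A. We will use three observations.

- If A is coherent, Clash_A fails at a, because all cells agree on R̄.
- If A is incoherent, we can set R̄ everywhere to an offending address. This preserves Base and makes Clash_A true at a.
- If G and H are coherent, they define functions g and h. Then Good holds at a iff ∀z̄ φ holds for these functions and for the value of Ȳ at a. The name H is irrelevant if h does not occur in φ.

From now on the only T-inclusion is T(⊤) ⊑ N. In every model, elements outside N have positive rank. Putting an element into N and giving it rank 0 preserves this inclusion. We call this *promoting* the element.

**Theorem 4.3 (Lower bound for all comparisons).** Every relation between ⊨_fix and ⊨_free is P^NExp-hard, even when K consists of T(⊤) ⊑ N and one assertion.

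**Proof.** Let y* be the least solution of φ, with witness g*. Take lists W̄ and X̄ of p new names each, and put

> Honest = Good ⊓ ∀c^p.((X̄ ≤ Ȳ) → ¬N).

The ABox asserts of a the conjunction of

> Base ⊓ (Honest ⊔ Clash_G),
>
> ∀cell.(Tree_t(W̄; Ū G) ⊓ ∀t^p.(B ⊓ ¬N)),
>
> Tree_c(X̄; Ȳ) ⊓ ∀c^p.¬B.

The query F is (Honest → Y_p)(a). We show that K ⊭_free F if y* is even, and that K ⊨_fix F if y* is odd. The theorem then follows from Lemma 4.2.

*Suppose that y\* is even.* Each pair of an address and a G-value that occurs at a cell forces 2^p elements of B ⊓ ¬N. Different pairs force different elements. We claim that every model has at least

b = 2^(q+p) + y* + 1

elements outside N. If G is incoherent, there are at least (2^q + 1)·2^p ≥ b of them. If G is coherent, then Honest holds at a, and the value y of Ȳ at a is a solution. There are then 2^(q+p) such elements inside B and y + 1 ≥ y* + 1 outside B.

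The bound is attained. Use disjoint complete binary trees, one cell for each address, the values y* and g*, and a constant R̄. Give rank 1 to the b required elements and promote all others. This model is free-minimal by the claim. It is optimal because a has rank 0, and it falsifies F.

*Suppose that y\* is odd.* Let M be a model that falsifies F. Then Honest holds at a, and the value y of Ȳ at a is even. Choose an element x that is reached from a by p c-steps and has X̄-value y. It lies outside N and outside B.

If G is incoherent, reset R̄ so that Clash_G holds. Honest is no longer needed, so we can promote x.

If G is coherent, then y is a solution, so y > y*. Set Ȳ to y* everywhere, and set G at each element to g* applied to its value of Ū. All copying conditions remain true, since Ȳ is constant and G is only copied together with Ū. Honest remains true and no longer constrains x. So we can again promote x.

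In neither case is M fix-minimal. ∎

**Theorem 4.4 (Lower bound when edges are kept).** Every relation between ⊨_fix and ⊨_add is coNExp^NP-hard.

**Proof.** Let φ be as in (F2). The TBox contains T(⊤) ⊑ N. For each name A among Cell, H and Ū, it also contains ∃e_A.⊤ ⊑ A and ∃e′_A.⊤ ⊑ ¬A, where e_A and e′_A are new roles. The ABox asserts of a the concept

> Base ⊓ ∀cell.Cell ⊓ (Good ⊔ Clash_H ⊔ ∃t.¬N).

The query F is (∀t.N)(a).

Suppose that ∀h∃g∀z̄ φ holds, and take any model. If H is incoherent, we make Clash_H true by resetting R̄. Otherwise we make Good true by resetting G. We can then promote all elements. So every fix-minimal model has only rank 0, and K ⊨_fix F.

Suppose that some h admits no suitable g. Build a model of Base in which Cell has exactly one element per address and H describes h. Give a one extra t-successor, outside N and of rank 1, and promote all other elements. Give each element an e_A-loop if it is in A, and an e′_A-loop otherwise.

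Any model that retains these edges has the same extensions of Cell, H and Ū. In such a model G and H are coherent, and both Good and Clash_H fail at a. Hence some element has positive rank. Our model is therefore add-minimal. It is optimal and falsifies F, so K ⊭_add F. ∎

## 5 Reasoning When Edges May Not Be Added

**Theorem 5.1 (Upper bounds).** The relations ⊨_fix^fin and ⊨_del^fin are in Π⁰₁. The relation ⊨_fix reduces to second-order validity, and ⊨_del is in Π¹₁.

**Proof.** It is decidable whether a finite model is preferred, which gives the first claim.

For the second, represent ranks by n+1 unary predicates and list the optimal assignments. Then "this is a fix-preferred model of K that falsifies F" is a second-order sentence computable from K and F.

For the third, let M be del-preferred and falsify F. Keep the edges asserted in the ABox. For each element x and each ∃r.C ∈ 𝒮 true at x, keep one witnessing edge. Delete all other edges. Types are unchanged, and any del-improvement of the result would also improve M. So we may assume that every element has finitely many successors.

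A candidate improvement makes one of finitely many *choices* at each element x. A choice consists of a set of concept names, a rank at most k(x), and a subset of the outgoing edges. For a finite set W ⊆ Δ, consider these conditions on the choices.

- γ_W: the ABox holds, and the rank of some element of W is lowered.
- γ_{W,x}: the T-free inclusions hold at x, and for each T(C) ⊑ D in K with x in C ⊓ ¬D, some element of W is in C and has smaller rank than x.

An improvement exists iff, for some finite W, the condition γ_W and all the conditions γ_{W,x} are jointly satisfiable. Indeed, given an improvement, let W contain a lowered element and an element of least rank from each nonempty antecedent.

Each condition involves only finitely many choices, all made at elements reachable from W, from x or from a named element. By propositional compactness, M is del-minimal iff

(∗) for every finite W there is a finite X_W such that γ_W and the conditions γ_{W,x} with x ∈ X_W are jointly unsatisfiable.

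Choose a countable subset of Δ that contains the named elements and an element of least rank from each nonempty antecedent. Choose it closed under successors and under W ↦ X_W. The restriction of M to this set is an optimal model that falsifies F and satisfies (∗).

For a countable model given with its finite successor lists, (∗) is arithmetical. Non-entailment is therefore Σ¹₁. ∎

For the next lower bound we use tilings. An instance is a finite set of tiles with horizontal and vertical compatibility relations, together with two sets O and B of tiles. A *solution* is a tiling of ℕ² whose origin has a tile in O and in which no row eventually stays inside B.

Harel [11] showed that it is Σ¹₁-complete to decide whether some tiling has a given tile τ₀ infinitely often in its first row. This reduces to the existence of a solution. Give each tile a flag that is constant along rows and is off in every upper neighbour. Let O consist of the flagged tiles, and let B consist of the flagged tiles other than τ₀.

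When O contains all tiles and B is empty, the existence of a periodic solution is Σ⁰₁-complete, by the theorem of Gurevich and Koryakov [5].

**Theorem 5.2 (Undecidability without new edges).** Every relation between ⊨_fix and ⊨_del is Π¹₁-hard. Every relation between ⊨_fix^fin and ⊨_del^fin is Π⁰₁-hard. Both statements hold for EL⊥ knowledge bases with one T-inclusion and for EL queries.

**Proof.** For each tile τ, the ABox contains A_τ(b_τ). For Q empty, a singleton or B, take a concept name Y_Q. The TBox contains

> Y_Q ⊓ A_τ ⊑ ⊥ for τ ∉ Q,  Init ⊓ A_τ ⊑ ⊥ for τ ∉ O,
>
> P ⊓ P′ ⊑ ⊥,  W ⊑ ∃t.Y_B ⊓ ∃h.W.

The roles h, v and t lead from a grid point to its right neighbour, its upper neighbour and its tile. Let D₁, …, D_J list the following *defects*:

1. ∃t.Y_∅;
2. ∃h.∃v.P ⊓ ∃v.∃h.P′;
3. ∃t.Y_{τ} ⊓ ∃h.∃t.Y_{σ} for each horizontally incompatible pair (τ,σ), and the analogous concepts for v;
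4. W.

The TBox also contains

> T(⊤) ⊑ N,  G_i ⊓ G_j ⊑ ⊥ for i ≠ j,
>
> Cell ⊑ ∃h.Cell ⊓ ∃v.Cell ⊓ ∃t.⊤ ⊓ ∃c.G₁ ⊓ … ⊓ ∃c.G_J,
>
> Cell ⊓ N ⊑ Ok ⊓ ∃c.X,  Cell ⊓ N ⊓ ∃c.(X ⊓ G_j) ⊑ D_j,
>
> ∃h.Ok ⊑ Ok,  ∃v.Ok ⊑ Ok.

The ABox also contains G_j(g_j) for each j, and (∃s.(Cell ⊓ ∃t.Init))(a). The query F is (∃s.Ok)(a).

*From a solution to a model.* Take the grid ℕ² together with the named elements. Link a to the origin by s. Link each grid point to its tile b_τ by t, and to all the g_j by c.

Put the grid points into Cell, with rank 1. Put the named elements into N, with rank 0. Let Init = {b_τ : τ ∈ O}, A_τ = {b_τ} and G_j = {g_j}, and leave all other names empty. This is an optimal model that falsifies F.

Consider any model obtained from it by deleting edges and changing concepts and ranks. By induction from the origin, all grid points are still in Cell. A grid point of rank 0 would be in N. It would have some g_j in X as a c-successor, and so it would satisfy D_j. This is impossible, because b_τ ∈ Y_Q implies τ ∈ Q, the grid commutes, and the tiling is a solution. Hence our model is del-minimal, and K ⊭_del F.

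For a periodic solution, the same argument on a torus gives K ⊭_del^fin F.

*From a model to a solution.* Let M be a fix-minimal model that falsifies F, and let Z be the extension of Cell ⊓ ¬Ok. Then Z is disjoint from N. It contains an s-successor o of a that has a t-successor in Init. For each x ∈ Z we can choose successors h(x), v(x) ∈ Z and t(x), with t(o) in Init.

Reinterpret A_τ as {b_τ}, and Y_Q as Δ ∖ {b_τ : τ ∉ Q}. We claim that no interpretation of P, P′ and W that respects their inclusions makes a defect true at an element of Z.

Suppose that D_j held at x ∈ Z. Choose a c-successor e of x in G_j. Put Cell = Z, Ok = Δ and X = {e}, and promote x. Now x is the only element of Cell ⊓ N, and e lies in no other G_i. So the result is a model of K, which contradicts minimality.

By the claim for defect 1, each t(x) equals b_τ for a tile τ = τ(x). Defect 2, with singletons for P and P′, shows that h and v commute on Z. Defect 3 shows that neighbouring tiles are compatible. Defect 4, with W = {hⁱ(x) : i ≥ 0}, shows that no row eventually stays inside B. Finally τ(o) ∈ O. Hence (i,j) ↦ τ(hⁱvʲ(o)) is a solution.

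If M is finite, then h^(2q) = h^q and v^(2q) = v^q on Z for some q ≥ 1. Starting from h^q v^q(o) then gives a periodic tiling. ∎

With fixed roles, the absence of an edge can also be used. This gives a much stronger lower bound.

**Theorem 5.3 (Second-order hardness).** There are a fixed EL⊥ TBox 𝒯 with one T-inclusion and a fixed query ¬S(a) with the following property. From a second-order sentence θ one can compute an ABox 𝒜 such that, over arbitrary models, (𝒯, 𝒜) ⊨_fix ¬S(a) iff θ is unsatisfiable.

**Proof.** Enumerate the second-order sentences effectively as θ₀, θ₁, ….

*Step 1: one first-order sentence.* The structures (V_λ, ∈) with λ a limit ordinal above ω are characterized, up to isomorphism, by a second-order sentence (see [18]). Each V_λ evaluates second-order sentences correctly on the structures it contains, and every structure belongs to some V_λ.

Let Θ be a second-order sentence saying that its universe is such a V_λ and that three binary relations behave as follows:

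- zero(x,x) implies x = ∅;
- succ(x,y) implies y = x ∪ {x};
- last(x,x) implies that x is a natural number and that V_λ contains a model of θ_x.

An *e-chain* is a sequence b₀, …, b_e with zero(b₀,b₀), succ(b_i,b_{i+1}) for i < e, and last(b_e,b_e). Then θ_e is satisfiable iff Θ has a model with an e-chain.

Let φ be a first-order sentence with binary relation symbols only, in which unary predicates are coded by loops, that says the following.

- The relation *opp* partitions a nonempty set L into pairs, linking each element to its partner. A *transversal* is a subset of L with exactly one element from each pair.
- A set U is a transversal, and so is has(y) = {z : has(y,z)} for every y.
- Two functions define a bijection from U to U². The relations of Θ are contained in U².
- Θ holds on U when its relation quantifiers range over the sets has(y) ∩ U, with tuples coded through the bijection.

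Call a model of φ *full* if every transversal has the form has(y). In a full model, the sets has(y) ∩ U are all the subsets of U. Conversely, every model of Θ is infinite and extends to a full model of φ. So θ_e is satisfiable iff φ has a full model with an e-chain.

*Step 2: tests.* A *frame* is a domain with roles and a distinguished element a. A *test* consists of an EL concept D and a finite set of EL⊥ inclusions. It uses concept names of its own, and its inclusions hold whenever these names are all empty. The test *succeeds* on a frame if its names can be interpreted so that the inclusions hold and a satisfies D.

For an EL concept E over names X₁, …, X_s, write E(x̄) if a satisfies E when each X_i is interpreted as {x_i}. A *rule* has the form

B(x̄) ⇒ E₁(x̄) ∨ … ∨ E_l(x̄),

is read universally, and has each X_i occurring exactly once in B. Its test has the concept B ⊓ Q, where Q is new, and the inclusions Q ⊓ E_i ⊑ ⊥.

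This test succeeds iff the rule is violated. A violation gives a successful interpretation by singletons, with Q = {a}. Conversely, suppose that the test succeeds. Since each X_i occurs once in B, we have B(x̄) for some x_i ∈ X_i. Since EL concepts are monotone, no E_i(x̄) holds.

Call the u-successors of a *points*, and treat the relation symbols of φ as roles. Put φ in negation normal form, with variables x₁, …, x_m. For each subformula ψ, let

> R_ψ = ∃c_ψ.(∃p₁.X₁ ⊓ … ⊓ ∃p_m.X_m).

Write x # y for d(x,y) ∨ d(y,x), where d is a new role. Write x̄[i/y] for x̄ with its i-th entry replaced by y. We take the following rules.

> ⊤ ⇒ ∃x̄ R_φ(x̄)
>
> R_ψ(x̄) ⇒ x_i is a point, for each i
>
> R_{ψ∧χ}(x̄) ⇒ R_ψ(x̄), and R_{ψ∧χ}(x̄) ⇒ R_χ(x̄)
>
> R_{ψ∨χ}(x̄) ⇒ R_ψ(x̄) ∨ R_χ(x̄)
>
> R_{∃x_i ψ}(x̄) ⇒ ∃y R_ψ(x̄[i/y])
>
> R_{∀x_i ψ}(x̄) ∧ y is a point ⇒ R_ψ(x̄[i/y])
>
> R_α(x̄) ⇒ α, for α of the form r(x_i,x_j) or x_i = x_j
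>
> R_{x_i≠x_j}(x̄) ⇒ x_i # x_j
>
> R_{¬r(x_i,x_j)}(x̄) ∧ r(x_i,y) ⇒ y # x_j

They all have the required form. An existentially quantified argument is written as ⊤, and "y is a point" as ∃u.Y. On the right-hand side, r(x,y) is ∃u.(X ⊓ ∃r.Y) and x = y is ∃u.(X ⊓ Y). The last left-hand side is obtained by replacing X_i with X_i ⊓ ∃r.Y.

To the tests of these rules we add two more.

- The *path test* has the concept ∃u.W and the inclusion W ⊑ ∃d.W.
- The *fullness test* has the concept Go and the inclusions ∃top.Go ⊑ ∃has.V and V ⊓ ∃opp.V ⊑ ⊥.

**Fact 1.** Suppose that all tests fail on a frame, and that every top-predecessor of a is a point. Then the points form a full model of φ.

Since the path test fails, no point has a d-loop. So x # y implies x ≠ y. By induction on ψ, the rules now ensure that R_ψ(x̄) implies that ψ is true of x̄ in the structure induced on the points. By the first rule, this structure satisfies φ.

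Suppose that some transversal Z differed from has(y) for every point y. Then V = L ∖ Z would meet each of these sets. With Go = {a}, the fullness test would succeed. This proves Fact 1.

**Fact 2.** Every full model of φ is the structure on the points of a frame on which all tests fail.

Add a, with edges u(a,x) and top(x,a) for each element x of the model. Add one new element for each m-tuple, with p_i-edges to its components. Link a to this element by c_ψ iff ψ is true of the tuple. Let d be the converse of a strict well-ordering of the points.

All rules hold. There is no infinite d-path, so the path test fails. If V ⊓ ∃opp.V is empty, some transversal avoids V. This transversal is has(y) for a point y, so the fullness test fails as well. This proves Fact 2.

*Step 3: the knowledge base.* Let D₁, …, D_J be the concepts of the tests. The TBox 𝒯 contains the inclusions of the tests, together with

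> T(⊤) ⊑ N,  Root ⊑ ∃t.G_j,  G_i ⊓ G_j ⊑ ⊥ for i ≠ j,
>
> Root ⊓ ∃t.(G_j ⊓ N) ⊑ D_j,
>
> Root ⊓ ∃u.N ⊑ ⊥,  Root ⊓ ∃u.G_j ⊑ ⊥,  G_j ⊓ ∃top.⊤ ⊑ ⊥,
>
> S ⊓ ∃t.N ⊑ ⊥,  N ⊓ ∃top.S ⊑ ⊥.

The ABox for θ_e contains Root(a), the role assertions of an e-chain b₀, …, b_e, and all u(a,b_i).

Suppose that some fix-minimal model has a in S. Choose t-successors g_j ∈ G_j of a. They are distinct and lie outside N. They are neither points nor top-predecessors of a. All top-predecessors of a also lie outside N.

Set Root = {a} and G_j = {g_j}, and make S and all names of the tests empty. We still have a model, with the same ranks. In it, we could promote any top-predecessor of a that is not a point. If test j succeeded, we could interpret its names accordingly and promote g_j. Minimality excludes both. By Fact 1, the points form a full model of φ, and this model contains an e-chain. So θ_e is satisfiable.

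Conversely, let θ_e be satisfiable. Apply Fact 2 to a full model with an e-chain, and add J new t-successors g₁, …, g_J of a. This does not affect the tests. Put Root = S = {a} and G_j = {g_j}, and leave the names of the tests empty. The points and the g_j stay outside N and get rank 1. Promote all other elements.

This is a model. It is optimal, because a has rank 0 and the b_i have positive rank in every model.

In any model on the same frame, the points lie outside N. Each of the J disjoint concepts G_j contains one of the J t-successors of a, so every g_i lies in some G_j. If g_i had rank 0, test j would succeed. Hence no rank can be lowered. Our model is therefore fix-preferred, and it falsifies ¬S(a). ∎

This completes the proof of Theorem 2.6. Some second-order sentence is unsatisfiable exactly when the continuum hypothesis holds [18]. So there is an ABox for which the entailment in Theorem 5.3 is equivalent, in ZFC, to the continuum hypothesis.

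Finally, the ranks themselves can act as a varying concept. Even FIMS therefore depends on the restricted use of T.

**Proposition 5.4.** Allow T(⊤) to occur inside the concepts of assertions and queries. Then entailment as in Definition 2.4, with FIMS in place of ≺ and without canonicity, is undecidable. This holds with an empty TBox, on both arbitrary and finite models.

**Proof.** Write N for T(⊤). Given a set of tiles, let E say that exactly one tile name holds and that all h- and v-successors carry compatible tiles. Put

> Sat = ∀u.(¬N ⊓ ∀h.¬N ⊓ ∀v.¬N),
>
> Bad = (∀u.¬N ⊓ ∃u.(∃h.N ⊔ ∃v.N)) ⊔ ∃u.(∃h.∃v.N ⊓ ∃v.∃h.¬N).

Assert of a the concept ∃u.⊤ ⊓ ∀u.(E ⊓ ∃h.⊤ ⊓ ∃v.⊤) ⊓ (Sat ⊔ Bad), and ask ¬Sat(a).

Given a tiled grid or torus, link a to all its points by u. Give a rank 0 and the points rank 1. Lowering any nonempty set of points falsifies Sat without making Bad true. So this is a preferred countermodel.

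Conversely, take a minimal model in which a satisfies Sat. The u-successors of a are closed under h- and v-edges. Otherwise, lowering an outside successor to rank 0 would make Bad true. Similarly, h and v commute on them. Otherwise, lowering the end of the h-v-path would make Bad true. As in Theorem 5.2, we obtain a tiling, and a periodic one if the model is finite. Both tiling problems are undecidable [5]. ∎

## 6 Conclusions and Related Works

We have determined the complexity of instance checking when ranks are minimized and concepts vary. With unnamed canonical witnesses, the result is rational closure. Without canonicity, every comparison is P^NExp-hard, and every comparison that never adds edges is undecidable. We have not classified the two decidable semantics for EL⊥ or DL-Lite, and we have not considered minimization that changes the domain.

The semantics with varying interpretations was introduced for propositional logic by Giordano, Gliozzi, Olivetti and Pozzato (see [10]). Their DL results [8, 9, 10] keep concepts fixed. Casini and Straccia [6] gave an earlier construction of rational closure for ALC.

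The closest results concern circumscription. Bonatti, Lutz and Wolter [4] show that satisfiability with varying roles is NExp^NP-complete. It is NP^NExp-complete when the number of minimized and fixed predicates is bounded by a suitable constant. They also show that minimized roles lead to undecidability, and they reduce monadic second-order satisfiability to circumscribed ALC with a fixed role. Three of the four levels in Theorem 2.6 thus have counterparts in their work. Our use of filtration and counting follows theirs.

Bonatti, Faella and Sauro [3] prove undecidability with fixed roles in the lightweight setting, and Bonatti et al. [2] find decidable cases in DL-Lite. Di Stefano, Manière, Ortiz and Šimkus [7] prove undecidability for EL when all predicates are minimized. They also simulate disjunction by a choice among successors, as Theorem 5.2 does. The tests of Theorem 5.3 adapt to EL⊥ the use of frame validity in Thomason's reduction of second-order logic to modal logic [17]. Proposition 5.4 uses the saturation technique that also appears in [7].

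To our knowledge, the following are new:

- lower bounds that hold for whole intervals of semantics;
- decidability when role edges are retained but may be extended;
- the exact degree Π¹₁ when edges may only be deleted;
- second-order hardness for a fixed EL⊥ TBox.

Pensel and Turhan [16] address the weakness shown in Example 3.2 for EL⊥. They make role successors more typical within specially constructed models, so their semantics is not a comparison in our sense. Theorem 4.3 places a limit on all such proposals for ALC. Unless ExpTime = NExpTime, a semantics with ExpTime instance checking must either miss a consequence of ⊨_fix or draw a conclusion that even ⊨_free does not support.
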